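# THE SQUARE-ROOT LAW FOR FROZEN POSTERIOR DRAWS IN CAUSAL POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian policy learner can replace its posterior by $S$ simulated draws and optimize against them throughout training. It may then overfit the draws. We determine how many draws prevent this for the mean–CVaR Bayesian-bootstrap reward of CUBO. For a policy class of dimension $v$, approximating the reward uniformly to within a standard error takes order $v$ draws. We show that optimizing it takes only order $\sqrt v$. In large samples the worst-case loss of posterior reward has exact order $\sqrt{v/n}/S$, with no convexity, margin or uniqueness condition, and we give a finite-sample upper bound. At the critical number of draws we compute an exact limit for stratified treatment assignment. In that model, fewer than about $0.564\sqrt v$ draws turn the risk penalty into a bonus, for every tail level and every risk weight.

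## 1 INTRODUCTION

Causal policy learning uses a sample of $n$ units to decide who should be treated. Empirical welfare maximization (EWM) selects the rule with the best estimate (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Uncertainty-aware methods also penalize imprecision, through confidence bounds (Chernozhukov et al., 2025) or through a posterior distribution. CUBO (Anonymous, 2027) is of the second kind. It maximizes a mixture of the mean and the lower-tail conditional value-at-risk (CVaR) of Bayesian-bootstrap welfare. To do so, it samples $S$ posterior draws once and reuses them at every update. Its experiments fit a five-layer network to 100 draws, of which ten lie in the tail.

This design raises a question: **how many draws are needed before the learner stops overfitting its own posterior?**

There are three obstacles to an answer. First, the CVaR penalty has size $n^{-1/2}$, so the simulation error must be smaller still. The bound of Anonymous (2027) has order $\sqrt{v/S}$ and reaches this accuracy only when $S\gg nv$.

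Second, a better uniform bound cannot give the right answer, because the uniform error can really be of order $\sqrt{v/(nS)}$. The usual route to faster rates is curvature or a margin condition, and general policy classes have neither.

Third, the draws reweight the observations, so simulation noise and sampling noise are dependent. Moreover, the set of draws in the tail changes with the policy.

We show that the data protect the draws. Optimization over a rich class already exploits sampling noise. The draws add noise with the same geometry and about $1/S$ times the variance. Variances add, so the extra overfitting has relative size $1/S$ rather than $1/\sqrt S$. Our contributions are as follows:

- We prove a finite-sample bound with leading term $\sqrt{v/n}/S$ for every policy class of VC type (Theorem 1).
- We prove a matching large-sample lower bound for all $v$ and $S$ (Theorem 2).
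- We identify the risk measure that frozen draws implement when $S\asymp\sqrt v$, and its effect on true welfare (Theorem 3 and Corollary 1).

Section 2 gives the framework, Sections 3 and 4 state the results, and Section 5 discusses their scope. Related work and all proofs are in the appendices.

## 2 CAUSAL AND BAYESIAN POLICY FRAMEWORK

### 2.1 Policy learning with frozen draws

Let $O_i=(X_i,A_i,Y_i)$, $i\le n$, be iid from $P$, with $n\ge2$ and empirical law $P_n$. A policy $\pi\in\Pi$ maps covariates to $[0,1]$. Its welfare is $Pf_\pi$, where $f_\pi(O)=\pi(X)\Gamma(O)$ and $\Gamma$ is a fixed score, such as the doubly robust score at the true nuisance functions. EWM maximizes $\overline W(\pi)=P_nf_\pi$.

Given the data, draw iid pairs $(B_s,\theta_s)$, $s\le S$. Here $B_s\sim\mathrm{Dirichlet}(1,\dots,1)$ (Rubin, 1981), and $\theta_s$ is an independent draw from a fitted nuisance posterior. Put
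$$W_s(\pi)=\sum_{i=1}^n B_{is}\,\pi(X_i)\Gamma_{\theta_s}(O_i).$$
Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$. The lower-tail CVaR is $C_\alpha(U)=\sup_t\{t-\alpha^{-1}\mathbb E(t-U)_+\}$ (Rockafellar & Uryasev, 2000). The *exact reward* $R(\pi)$ is $(1-\lambda)\mathbb EU+\lambda C_\alpha(U)$, where $U$ has the posterior law of $W_1(\pi)$. The *frozen reward* $\widehat R(\pi)$ uses the empirical law of the $S$ draws instead.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $N$ denote a standard normal variable. Define
$$a=1-\lambda+\frac\lambda\alpha,\qquad \kappa=1+\lambda^2\frac{1-\alpha}{\alpha},\qquad k=\frac{\lambda}{\alpha}\varphi(\Phi^{-1}(\alpha)).$$
Then $k\le\sqrt\kappa\le\kappa\le a$. The dual form of CVaR gives $\widehat R(\pi)=\rho(W_1(\pi),\dots,W_S(\pi))$, where
$$\rho(y)=\min_{q\in Q}q\cdot y,\qquad Q=\Big\{q\in\mathbb R^S:\ \sum_sq_s=1,\ \ 1-\lambda\le Sq_s\le a\Big\}.$$
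Summing $(a-Sq_s)(Sq_s-1+\lambda)\ge0$ over $s$ gives the upper bound in
$$1/S\le|q|^2\le\kappa/S\qquad(q\in Q).\tag{1}$$

### 2.2 Measuring the simulation error

For the returned policy $\widehat\pi$, define
$$\mathrm{Gap}=\sup_\Pi R-R(\widehat\pi),\qquad \varepsilon_{\rm opt}=\sup_\Pi\widehat R-\widehat R(\widehat\pi).$$
The effect of the nuisance draws is measured by
$$\nu_n=\mathbb E\sup_\pi\Big|\sum_iB_{i1}\pi(X_i)(\Gamma_{\theta_1}-\Gamma)(O_i)\Big|.$$
This is zero when the score is known, as with inverse-propensity weighting in a randomized trial. Appendix B bounds it under cross-fitting.

The relevant unit for Gap is $n^{-1/2}$. If $|\Gamma|\le M$ and $\nu_n=0$, Cauchy–Schwarz gives $0\le\overline W-R\le M\sqrt{(\kappa-1)/n}$. Thus EWM, which uses no draws, already has Gap of order at most $n^{-1/2}$.

## 3 THEORY

We use the boundedness and entropy conditions of Anonymous (2027).

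**Assumption 1 (Score and policy class).** *The score satisfies $|\Gamma|\le M$. The class $\Pi$ is pointwise measurable. For an integer $v\ge1$ and a constant $A_\Pi\ge e$, its covering numbers satisfy*
$$\sup_\mu\log\mathcal N(\delta,\Pi,L_2(\mu))\le v\log(A_\Pi/\delta),\qquad0<\delta\le1.$$

Throughout, $L=v\log(n+S)$, and $C$ denotes constants that depend only on $A_\Pi$. Expectations are over both data and draws unless stated otherwise.

**Theorem 1 (Fast rate for frozen draws).** *Under Assumption 1, for all $n\ge2$ and $S\ge1$,*
$$\mathbb E\,\mathrm{Gap}\ \le\ \mathbb E\Big[\sup_\Pi\widehat R-R(\widehat\pi)\Big]\ \le\ \frac{CM}{\sqrt n}\,\Delta+6a\nu_n+2\,\mathbb E\varepsilon_{\rm opt},$$
*where*
$$\Delta=\frac{\kappa\sqrt v+a}{S}+\sqrt{\frac\kappa S}\,\frac{L^{3/4}}{n^{1/4}}+a\sqrt{\frac Ln}.$$

The middle expression also bounds the expected amount by which the reported reward overstates the exact reward of $\widehat\pi$.

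To read the bound, fix $(\alpha,\lambda)$ and let $S\le n$. If $v\log^{3/2}n=O(\sqrt n)$, then $\Delta\to0$ as soon as $S/\sqrt v\to\infty$. In the wider range $v\log^3n=o(n)$, with $v\to\infty$, some $S=o(v)$ still suffices.

Let $\mathcal E(v,S)=\limsup_{n\to\infty}\sup\sqrt n\,\mathbb E\,\mathrm{Gap}/M$. The supremum is over all populations, scores and classes that satisfy Assumption 1, with $\nu_n=\varepsilon_{\rm opt}=0$.

**Theorem 2 (Square-root law).** *For all $v,S\ge1$ and all $(\alpha,\lambda)$,*
$$\frac{\sqrt v}{10\,S}\ \le\ \mathcal E(v,S)\ \le\ C\,\frac{\kappa\sqrt v+a}{S}.$$
*In particular, for fixed $(\alpha,\lambda)$, we have $\mathcal E(v,S)\to0$ if and only if $S/\sqrt v\to\infty$.*

## 4 RISK ATTITUDE AT THE CRITICAL NUMBER OF DRAWS

### 4.1 An exact limit

Consider a randomized trial with $v$ equally likely strata and no treatment effect. Treatment is a fair coin, and the outcome is independently $\pm1/2$ with equal probabilities. The inverse-propensity score $\Gamma=2(2A-1)Y$ is then a known fair sign. All stratified rules are allowed, so $\Pi=[0,1]^v$, and $\widehat\pi$ maximizes $\widehat R$. The EWM rule treats about half of the strata and has posterior standard deviation about $(2n)^{-1/2}$.

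Let $c_0=\sqrt2\,\varphi(0)\approx0.564$, and define
$$\psi(\gamma)=\min\Big\{\mathbb E\Big[wN+\frac\gamma2w^2\Big]:\ w=w(N),\ \mathbb Ew=1,\ 1-\lambda\le w\le a\Big\}.$$
Note that $\psi(0)=-k$. Limits in this section take $n\to\infty$ first, and then $v,S\to\infty$ with $c_0\sqrt v/S\to\gamma\in(0,\infty)$.

**Theorem 3 (Effective risk measure).** *In this trial, the following limits hold in probability.*

1. *$\sqrt{2n}\,(\sup R-\sup\overline W)\to\psi(0)$, whereas $\sqrt{2n}\,(\sup\widehat R-\sup\overline W)\to\psi(\gamma)$.*
2. *$\sqrt{2n}\,\mathrm{Gap}\to\gamma\psi'(\gamma)$.*
3. *$\sqrt{2nS/v}\,\sup(\widehat R-R)\to c_0$.*

*Moreover, $\psi'(0+)=\kappa/2$, and $\psi(\gamma)\ge(\gamma-1/\gamma)/2$ for every $(\alpha,\lambda)$.*

In the dual form of CVaR, an adversary reweights the posterior by $w$. Part 1 says that reusing the draws charges this adversary a quadratic cost. When $\gamma>1$, that is, when $S$ is below $c_0\sqrt v$, the limit is positive. No choice of $\alpha$ or $\lambda$ then restores a penalty.

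Part 2 shows that the factor $\kappa$ in Theorem 1 is sharp. Part 3 shows that the uniform error is an unbounded number of standard errors, even though Gap is a bounded number of them.

One might center each policy's draws at its known posterior mean. This replaces $q$ by $q-\mathbf 1/S$, and the same proof gives the limit $\psi(\gamma)-\gamma/2\in[-1/(2\gamma),0]$ in part 1. Centering therefore removes the bonus, but the penalty still vanishes as $\gamma$ grows.

### 4.2 Consequence for true welfare

Add a stratum of probability $\varphi(0)\sqrt{v/n}$ in which treatment lowers the outcome from $1/2$ to $-1/2$. The planner either treats nobody or *launches* a program. A launched program must treat the added stratum and may assign the others freely. Every launch has welfare regret $\varphi(0)\sqrt{v/n}$, which is the minimax order.

**Corollary 1 (Reversal of risk aversion).** *Let $s_0=\sqrt{1-c_0^2}$. The probability of launching converges as follows.*

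| Criterion | Limit |
|---|---|
| Empirical welfare | $1/2$ |
| Exact reward | $\Phi(-k/s_0)$ |
| Frozen reward | $\Phi(\psi(\gamma)/s_0)$ |

At CUBO's default $(\alpha,\lambda)=(0.1,0.5)$, the exact reward launches with probability about $0.14$. With $\gamma=2$, the frozen reward launches with probability above $0.81$.

## 5 DISCUSSION

The number of Bayesian-bootstrap draws needed for policy optimization grows as the square root of the class dimension. Below that order, a learner designed for caution can be less cautious than EWM.

The results have three limitations. Theorem 1 averages over datasets and controls posterior reward, and two policies with nearly equal rewards may still differ in true welfare. It is informative at the scale $n^{-1/2}$ only if $\nu_n=o(n^{-1/2})$, which we do not establish for the dropout effect scores in CUBO's experiments. Finally, we do not know the sharp number of draws when $v$ is much larger than $\sqrt n$.

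## A RELATED WORK

**Uncertainty-aware policy learning.** The reward and the frozen-draw algorithm studied here are those of Anonymous (2027), whose simulation bound is $O(aM\sqrt{v/S})$, conditionally on the data. Ye (2026) proves posterior regret contraction under Dirichlet-process priors. Wu et al. (2018) show that posterior risk measures act asymptotically as standard-error penalties, and Lemma 2 contains a finite-sample version of this fact. Barnhard et al. (2026) control variation across samples by averaging policies learned on subsamples.

**Optimization against simulated scenarios.** Standard sample-average bounds use uniform convergence and ask for a number of scenarios proportional to the dimension (Shapiro et al., 2009). See Ma et al. (2024) for Bayesian risk objectives and Nguyen et al. (2026) for nonsmooth problems. Instability of CVaR portfolios also occurs at a number of scenarios proportional to the dimension (Ciliberti et al., 2007).

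The closest precedent for our rate is the variance inflation factor $1+1/S$ of simulated moment estimators (McFadden, 1989; Pakes & Pollard, 1989). That result concerns a regular, identified parameter of fixed dimension. Theorem 1 allows growing dimension, arbitrary sets of optimal policies, and a nonlinear function of the draws. The quadratic dual cost in $\psi$ is that of monotone mean–variance preferences (Maccheroni et al., 2009). Here it arises from overfitting.

**Proof techniques.** Lemma 4 adapts the min–max comparison of Gordon (1985) to Dirichlet weights, using soft-max interpolation as in Chatterjee (2005). Lemma 5 relates Gibbs variance to generalization error, an idea found in Watanabe (2010) and, in information-theoretic form, in Aminian et al. (2021). Caponnetto & Rakhlin (2006) showed that sampling noise alone can stabilize empirical optimizers.

## B ADDITIONAL THEORETICAL RESULTS

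**Proposition 1 (Cross-fitted nuisance draws).** *Suppose there are $K$ folds, and fold $j$ is scored with a draw $\theta^{(j)}$ whose law depends only on the other folds. Put $D_j=\Gamma_{\theta^{(j)}}-\Gamma$. Under Assumption 1,*
$$\nu_n\le\max_j\mathbb E\sup_\pi|P(\pi D_j)|+C\sqrt{Kv/n}\,\max_j\mathbb E\|D_j\|_{L_2(P)}.$$

*Proof.* Write $B_i=E_i/\sum_lE_l$ with iid standard exponentials $E_i$. The denominator has mean $n$ and is independent of $B$. Hence $\nu_n$ is unchanged if $B_i$ is replaced by $E_i/n$. Given $\theta^{(j)}$, the $n_j$ terms $E_i\pi(X_i)D_j(O_i)$ of fold $j$ are iid with mean $P(\pi D_j)$. The uniform entropy bound controls the expected supremum of their centered sum by $C\sqrt{vn_j}\|D_j\|_{L_2(P)}$. Sum over folds. □

For doubly robust scores, the first term is bounded by a product of nuisance errors (Anonymous, 2027, Proposition 1).

## C PROOFS

Rescale so that $M=1$. Let $\mathcal F=\{f_\pi:\pi\in\Pi\}$ and $\mathcal G=\{f-f':f,f'\in\mathcal F\cup\{0\}\}$. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the $L_2$ norms under $P$ and $P_n$. Write $\sigma$, $\sigma_n$ and $\sigma_B$ for standard deviations under $P$, $P_n$ and $\sum_iB_i\delta_{O_i}$. Define
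$$\mathbb G_nf=\sqrt n(P_n-P)f,\qquad\mathbb B_sf=\sqrt n\sum_i(B_{is}-1/n)f(O_i),\qquad\mathbb Bf=(\mathbb B_sf)_{s\le S}.$$
Let $\mathbb G$ be a centered Gaussian process with covariance $\mathrm{Cov}_P$, independent of everything else. The symbols $\mathbb E_*$ and $\mathbb P_*$ condition on the data, and $\zeta\sim N(0,I_S)$.

We freely use symmetrization, Dudley's integral, the sub-Gaussian and Bernstein maximal inequalities, and the bound $\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\le C\sqrt v$ (van der Vaart & Wellner, 2023). We also use three published facts.

- **(F1)** If two centered Gaussian vectors have ordered increment variances, their expected maxima are ordered in the same way after adding any common deterministic vector (Vitale, 2000).
- **(F2)** If $H$ is $\ell$-Lipschitz and $\phi$ is convex, then $\mathbb E\phi(H(\zeta)-\mathbb EH(\zeta))\le\mathbb E\phi(2\ell N)$ (Pisier, 1986).
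- **(F3)** Suppose $\mathbb E[Ug(U)]=\mathbb E[Vg'(U)]$ for smooth Lipschitz $g$, and $s^2=\mathbb EV>0$. Then the 1-Wasserstein distance between $U$ and $sN$ is at most $\mathbb E|V-s^2|/s$ (Stein's method; Nourdin & Peccati, 2012).

### C.1 Empirical-process and bootstrap bounds

**Lemma 1 (Empirical norms).** *Let $\epsilon_0=\sup_{g\in\mathcal G,|c|\le2}\big|\|g-c\|_n-\|g-c\|\big|$. Then $\mathbb E\epsilon_0\le C\sqrt{L/n}$, and $|\sigma_n-\sigma|\le\epsilon_0$ on $\mathcal G$.*

*Proof.* The second claim follows by minimizing over $c$. For the first, write $h=g-c$ and take an independent sample $O_i'$ with empirical norm $\|\cdot\|_n'$. The map $x\mapsto(\sqrt x-\sqrt y)^2$ is convex, so
$$\mathbb E\epsilon_0^2\le\mathbb E\sup_h(\|h\|_n-\|h\|_n')^2.$$
Condition on the unordered pairs $\{O_i,O'_i\}$. Restrict $h$ to a $1/n$-net for the pooled sample, of size at most $e^{CL}$. This changes each norm by at most $\sqrt2/n$. For each $h$,
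$$\big|\|h\|_n-\|h\|_n'\big|\le\frac{\big|n^{-1}\sum_i\{h(O_i)^2-h(O_i')^2\}\big|}{(\|h\|_n^2+\|h\|_n'^2)^{1/2}},$$
with $0/0=0$. The denominator is fixed, and the summands have independent symmetric signs. Since $|h|\le4$, the signed ratio is sub-Gaussian with variance proxy $16/n$. The maximal inequality completes the proof. □

**Lemma 2 (One bootstrap draw).** *For $g\in\mathcal G$, $f\in\mathcal F$ and $x\ge0$,*
$$\mathbb P_*\big(|\sigma_B(g)-\sigma_n(g)|>C(1+x)/\sqrt n\big)\le2e^{-x^2},\tag{2}$$
$$|\lambda C_\alpha(\mathbb B_1f)+k\sigma(f)|\le Ca(\epsilon_0+n^{-1/2}),\tag{3}$$
*where the CVaR is conditional on the data. For a smooth function $\Psi$ of finitely many variables $\mathbb B_1f'$,*
$$\mathbb E_*[\mathbb B_1f\cdot\Psi]=\sum_{f'}\mathbb E_*[\mathrm{Cov}_{B_1}(f,f')\,\partial_{f'}\Psi].\tag{4}$$

*Proof.* Write $B_i=E_i/\sum_lE_l$ as in Appendix B. Exponential integration by parts gives $\mathbb E[(E_i-1)\phi(B)]=\mathbb E[E_i\partial_{E_i}\phi(B)]$, that is,
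$$\mathbb E[(nB_i-1)\phi(B)]=\sum_j\mathbb E[B_i(\delta_{ij}-B_j)\partial_j\phi(B)].$$
The chain rule gives (4). A linear $\Psi$, or the Dirichlet covariance formula, shows that $\mathbb E_*\sigma_B^2(g)=\frac n{n+1}\sigma_n^2(g)$.

We can also write $B_i=|z_i|^2$, with $z$ uniform on the unit sphere of $\mathbb C^n$. The function
$$\sigma_B(g)=\min_{|c|\le2}\Big(\sum_i(g(O_i)-c)^2|z_i|^2\Big)^{1/2}$$
is 4-Lipschitz in $z$. Lévy's concentration inequality, centered at the root mean square, gives (2).

Apply (F3) with $U=\mathbb B_1f$ and $V=\sigma_{B_1}^2(f)$. By Cauchy–Schwarz and (2),
$$\mathbb E_*|V-s^2|\le2s\,\{\mathbb E_*(\sqrt V-s)^2\}^{1/2}\le Cs/\sqrt n.$$
If $s=0$, then $U=0$. In either case $|s-\sigma(f)|\le\epsilon_0+1/n$. CVaR is $1/\alpha$-Lipschitz in Wasserstein distance and $\lambda C_\alpha(N)=-k$, so (3) follows. □

**Lemma 3 (Bias for one Gaussian policy).** $\mathbb E\rho(\zeta)\le-k+Ca/S$.

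*Proof.* Let $\Phi_S$ be the empirical distribution function of $\zeta$, and put $\phi(u)=\min(u,\alpha)-\alpha u$. The CVaR of a distribution function $F$ is the mean of the distribution $\min(F,\alpha)/\alpha$. Since $\mathbb E\Phi_S=\Phi$,
$$\mathbb E\rho(\zeta)+k=\frac\lambda\alpha\int\{\phi(\Phi(x))-\mathbb E\phi(\Phi_S(x))\}\,dx.$$
The integrand is nonnegative by concavity. Substitute $u=\Phi(x)$ and use $\Phi(1-\Phi)\le C\varphi$. Put $h(u)=\phi(u)/\{u(1-u)\}$. Because $\int_0^1\binom Sju^{j-1}(1-u)^{S-j-1}du=S/\{j(S-j)\}$, the integral is at most
$$C\Big\{\int_0^1h-\frac1S\sum_{j=1}^{S-1}h(j/S)\Big\}.$$
The function $h(u)=\min\{(1-\alpha)/(1-u),\alpha/u\}$ is unimodal with values in $[0,1]$. The expression in braces is therefore at most $3/S$. □

### C.2 Two comparison inequalities

The first comparison replaces the frozen draws by the exact penalty plus a small Gaussian process independent of the data. Set $\epsilon=\epsilon_0+C_1\sqrt{L/n}$, where $C_1\ge1$ is sufficiently large in terms of $A_\Pi$.

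**Lemma 4 (Removing the draws).** *Fix the data, a set $T\subset\mathcal F$ with $|T|\le(2A_\Pi n^2)^v$, a function $m:T\to\mathbb R$, and $r>0$. Put $\omega=r\sqrt{\kappa/S}$. Then*
$$\mathbb E_*\max_T\{m(f)+r\rho(\mathbb Bf)\}\le\mathbb E_*\max_T\{m(f)-rk\sigma(f)+3\omega\mathbb Gf\}+C\omega\sqrt{L\epsilon}+Cra(\epsilon+1/S).$$

*Proof.* **Smoothing.** Let $\tilde\rho(y)=\mathbb E\rho(y+\zeta'/n)$, with $\zeta'$ a standard Gaussian vector. This function is smooth and concave, and its gradient lies in $Q$. By (1) and Gaussian integration by parts,
$$|\tilde\rho-\rho|\le\sqrt\kappa/n,\qquad\sum_s|\partial_{ss}\tilde\rho(y)|=-n\,\mathbb E[\zeta'\cdot\nabla\rho(y+\zeta'/n)]\le n\sqrt\kappa.\tag{5}$$

**Interpolation.** Put $\underline\sigma(f)=(\sigma(f)-\epsilon)_+$. For $t\in[0,1]$ and $\beta>0$, define
$$y_t(f)=\sqrt t\,\mathbb Bf+\sqrt{1-t}\,\underline\sigma(f)\zeta,\qquad H_t(f)=m(f)+r\tilde\rho(y_t(f))+\sqrt{1-t}\,\omega\mathbb Gf,$$
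and $F(t)=\beta^{-1}\mathbb E_*\log\sum_Te^{\beta H_t(f)}$. Let $\langle\cdot\rangle$ average over independent $f,f'$ with probabilities proportional to $e^{\beta H_t}$. Write
$$q(f)=\nabla\tilde\rho(y_t(f)),\qquad K_s(f,f')=\mathrm{Cov}_{B_s}(f,f')-\underline\sigma(f)\underline\sigma(f').$$
Apply (4) to each $B_s$, and Gaussian integration by parts to $\zeta$ and $\mathbb G$. This gives $2F'(t)=\mathbb E_*\langle I_1+I_2+I_3\rangle$, where
$$I_1=r\sum_sK_s(f,f)\,\partial_{ss}\tilde\rho(y_t(f)),\qquad I_2=\beta r^2\sum_sK_s(f,f)\,q_s(f)^2,$$
$$I_3=-\beta r^2\sum_sK_s(f,f')\,q_s(f)q_s(f')-\tfrac12\beta\omega^2\sigma^2(f-f').$$

**Bounding the derivative.** Consider the event that $|\sigma_{B_s}(g)-\sigma(g)|\le\epsilon$ for all $s\le S$ and all $g\in T\cup(T-T)$. By Lemma 1, (2) and a union bound, it has conditional probability at least $1-n^{-2}$.

On this event, $\underline\sigma\le\sigma_{B_s}$ on $T$, and $0\le K_s(f,f)\le4\epsilon$. Concavity gives $I_1\le0$, and (1) gives $I_2\le4\beta\omega^2\epsilon$. Also,
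$$-K_s(f,f')\le\sigma_{B_s}(f)\sigma_{B_s}(f')-\mathrm{Cov}_{B_s}(f,f')\le\tfrac12\sigma_{B_s}^2(f-f')\le\tfrac12\sigma^2(f-f')+2\epsilon.$$
The weights $q_s$ are nonnegative and $q(f)\cdot q(f')\le\kappa/S$. Therefore $I_3\le2\beta\omega^2\epsilon$.

Off the event, $|K_s|\le2$ and (5) give $I_1+I_2+I_3\le2rn\sqrt\kappa+4\beta\omega^2$. Combining the two cases yields $F'(t)\le C\epsilon(\beta\omega^2+ra)$.

The soft maximum exceeds the maximum by at most $CL/\beta$. Choose $\beta=\sqrt{L/\epsilon}/\omega$ and remove the smoothing using (5). Since $\rho$ is positively homogeneous, the left side of the lemma is at most
$$\mathbb E_*\max_T\{m(f)+r\underline\sigma(f)\rho(\zeta)+\omega\mathbb Gf\}+C\omega\sqrt{L\epsilon}+Cra\epsilon.$$

**The remaining scalar.** This maximum is convex in $\rho(\zeta)$. By (F2), replacing $r\rho(\zeta)$ by $r\mathbb E\rho(\zeta)+2\omega N$ can only increase its expectation. Since $|\underline\sigma(f)-\underline\sigma(f')|\le\sigma(f-f')$, (F1) allows us to replace $2\omega\underline\sigma(f)N+\omega\mathbb Gf$ by $3\omega\mathbb Gf$. Finally, Lemma 3 gives $\underline\sigma(f)\mathbb E\rho(\zeta)\le-k\sigma(f)+k\epsilon+Ca/S$. □

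The second comparison shows that sampling noise absorbs a Gaussian perturbation at a cost quadratic in its size.

**Lemma 5 (Absorption).** *For every bounded deterministic $m:\mathcal F\to\mathbb R$ and every $\omega\ge0$,*
$$\mathbb E\sup_{\mathcal F}\{m(f)+\mathbb G_nf+\omega\mathbb Gf\}\le\mathbb E\sup_{\mathcal F}\{m(f)+\mathbb G_nf\}+C\omega^2\sqrt v+CL/\sqrt n.$$

*Proof.* **Discretization.** Partition $\mathcal F$ into at most $e^{CL}$ deterministic cells of $L_2(P)$ radius $1/n$. Replace each cell by its center, and assign to that center the supremum of $m$ over the cell. Each expected supremum changes by at most
$$\mathbb E\sup\{|\mathbb G_ng|+\omega|\mathbb Gg|:\ g\in\mathcal G,\ \|g\|\le1/n\}.$$
These functions satisfy $\|g\|_n\le1/n+\epsilon_0$. Symmetrization and an empirical $1/n$-net bound the first part by
$$C\{\sqrt L(1/n+\mathbb E\epsilon_0)+n^{-1/2}\}\le CL/\sqrt n.$$
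Dudley's integral bounds the second by $C\omega\sqrt L/n\le C(\omega^2+L/n^2)$. We may therefore assume $|\mathcal F|\le e^{CL}$.

**Interpolation.** Define
$$F(t)=n^{-1/2}\,\mathbb E\log\sum_f\exp\big[\sqrt n\{m(f)+\mathbb G_nf+\sqrt t\,\omega\mathbb Gf\}\big],$$
and let $\langle\cdot\rangle$ be the associated Gibbs average. Gaussian integration by parts gives
$$F'(t)=\tfrac14\omega^2\sqrt n\,\mathbb E\langle\sigma^2(f-f')\rangle.\tag{6}$$

**Removing one observation.** The observation $O_1$ enters the exponent only through $d(f)=f(O_1)-Pf$, and $|d|\le2$. Let $\langle\cdot\rangle_u$ be the Gibbs average with this term multiplied by $u\in[0,1]$. Its density relative to $\langle\cdot\rangle_0$ lies in $[e^{-4},e^4]$.

The measure $\langle\cdot\rangle_0$ is independent of $O_1$, so $\mathbb E\langle d\rangle_0=0$. Also $\partial_u\langle d\rangle_u=\mathrm{Var}_u(d)$. Hence
$$\mathbb E\langle d\rangle_1\ge e^{-4}\,\mathbb E\,\mathrm{Var}_0(d)=\tfrac12e^{-4}\,\mathbb E\langle\sigma^2(f-f')\rangle_0\ge\tfrac12e^{-12}\,\mathbb E\langle\sigma^2(f-f')\rangle_1.$$
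By exchangeability of the observations,
$$\mathbb E\langle d\rangle_1=n^{-1/2}\,\mathbb E\langle\mathbb G_nf\rangle\le C\sqrt{v/n}.$$
Thus (6) is at most $C\omega^2\sqrt v$. Integrate over $t$ and remove the soft maximum, at a cost of $CL/\sqrt n$. □

### C.3 The upper bound

*Proof of Theorem 1.* The variational formula for CVaR gives $\mathbb E_*\widehat R(\pi)\ge R(\pi)$. Therefore
$$\mathbb E\sup\widehat R\ge\mathbb E\sup R,\tag{7}$$
which is the first inequality.

Suppose first that $\Gamma_\theta=\Gamma$. For $f=f_\pi$,
$$\sqrt n\,\widehat R=\sqrt nP_nf+\rho(\mathbb Bf),\qquad\sqrt n\,R=\sqrt nP_nf+\lambda C_\alpha(\mathbb B_1f).$$
Put $\xi=\widehat R-R$. We amplify this error by a factor $r\ge2$ and bound
$$J(r)=\mathbb E\sup(R+r\xi)-\mathbb E\sup R.$$

Given the data, let $T\subset\mathcal F$ be an $n^{-2}$-net in $L_2(P_n)$. Every $f$ is within $n^{-3/2}$ of a net point at all observations. Restricting to $T$ thus changes $\sqrt n\sup(R+r\xi)$ by at most $2r/n$. By (3),
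$$\sqrt n(R+r\xi)\le\sqrt nP_nf+(r-1)k\sigma(f)+r\rho(\mathbb Bf)+Cra\epsilon.$$
Apply Lemma 4, enlarge $T$ to $\mathcal F$, and average over the data using Lemma 1. With $\omega=r\sqrt{\kappa/S}$, this gives
$$\sqrt n\,\mathbb E\sup(R+r\xi)\le\mathbb E\sup_{\mathcal F}\{\sqrt nP_nf-k\sigma(f)+3\omega\mathbb Gf\}+Cr\Delta.$$
Now apply Lemma 5 with the deterministic function $m(f)=\sqrt nPf-k\sigma(f)$, and use (3) again to return to $R$. We obtain
$$\frac{\sqrt n\,J(r)}r\le C\Big\{\Delta+\frac{r\kappa\sqrt v}S+\frac L{r\sqrt n}\Big\}.$$
Choose $r=\max\{2,(LS/(\kappa\sqrt{nv}))^{1/2}\}$. Since $v\le L$, the right side is at most $C\Delta$.

For the returned policy,
$$(r-1)\xi(\widehat\pi)=(R+r\xi)(\widehat\pi)-\widehat R(\widehat\pi)\le\sup(R+r\xi)-\sup\widehat R+\varepsilon_{\rm opt}.$$
Take expectations and use (7). Since $\sup\widehat R-R(\widehat\pi)=\xi(\widehat\pi)+\varepsilon_{\rm opt}$,
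$$\mathbb E[\sup\widehat R-R(\widehat\pi)]\le C\Delta/\sqrt n+2\,\mathbb E\varepsilon_{\rm opt}.\tag{8}$$
This argument allows $\widehat\pi$ to depend on additional randomness.

For general nuisance draws, let $R^0$ and $\widehat R^0$ be the rewards computed from $\Gamma$ with the same bootstrap weights. The dual densities are bounded by $a$, so $\mathbb E\sup|R-R^0|$ and $\mathbb E\sup|\widehat R-\widehat R^0|$ are each at most $a\nu_n$. The expected optimization error of $\widehat\pi$ for $\widehat R^0$ is then at most $\mathbb E\varepsilon_{\rm opt}+2a\nu_n$. Apply (8) to $(R^0,\widehat R^0)$ and return to $(R,\widehat R)$, at a further cost of $2a\nu_n$. □

### C.4 The lower bound and the critical limit

We first record how to pass to $n=\infty$ with $v$ and $S$ fixed. Let $g_1,\dots,g_d$ be bounded, centered and orthonormal in $L_2(P)$. The exponential representation gives
$$\mathbb B_sg_j=n^{-1/2}\sum_i(E_{is}-1)g_j(O_i)+o_P(1).$$
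By the central limit theorem, $(\sqrt nP_ng_j,\mathbb B_sg_j)_{j,s}$ converges to an array $(Z_j,G_{js})_{j,s}$ of independent standard normals. By (3), $\sqrt n(R-\overline W)\to-k\sigma$ uniformly in probability.

In the examples below, $\Pi$ is compact and $\mathcal F$ lies in the span of such functions. The scaled objectives therefore converge jointly in law in the uniform norm. Every subsequential joint limit of $\widehat\pi$ maximizes the limiting frozen reward. Our estimates hold for all such maximizers, so we may work in the limit. Write $G_j=(G_{js})_{s\le S}$.

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, let $X$ be uniform on $\{\pm1,\dots,\pm v\}$, and let $\Gamma$ be an independent fair sign. For $x\in\{\pm1\}^v$, put $\pi_x(X)=\mathbf 1\{\operatorname{sgn}X=x_{|X|}\}$. These $2^v$ policies satisfy Assumption 1, and all have $\sigma^2=1/2$.

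Use the orthonormal functions $g_0=\Gamma$ and $g_j=\sqrt v\,\Gamma\operatorname{sgn}(X)\mathbf 1\{|X|=j\}$. The limiting exact reward is maximized by $x_j=\operatorname{sgn}Z_j$. The limiting frozen reward is
$$\frac12\Big\{Z_0+v^{-1/2}\sum_{j=1}^vx_jZ_j+\rho\Big(G_0+v^{-1/2}\sum_{j=1}^vx_jG_j\Big)\Big\}.$$
Fix $j$, and let $\bar G_j\sim N(0,1/S)$ be the average of the coordinates of $G_j$. It is independent of $G_j-\bar G_j\mathbf 1$. Since $\rho(y+c\mathbf 1)=\rho(y)+c$, comparing the maxima over $x_j=1$ and $x_j=-1$ gives
$$\widehat x_j=\operatorname{sgn}(Z_j+\bar G_j+T_j),$$
where $T_j$ is independent of $(Z_j,\bar G_j)$. Hence
$$\mathbb E\big[|Z_j|\mathbf 1\{\widehat x_j\ne\operatorname{sgn}Z_j\}\big]=\varphi(0)-\mathbb E\varphi(\bar G_j+T_j)\ge\varphi(0)\{1-(1+1/S)^{-1/2}\}\ge\frac1{10S}.$$
The first inequality holds because $t\mapsto\mathbb E\varphi(\bar G_j+t)$ is the $N(0,1+1/S)$ density. The limit of $\sqrt n\,\mathrm{Gap}$ is $v^{-1/2}\sum_j|Z_j|\mathbf 1\{\widehat x_j\ne\operatorname{sgn}Z_j\}$, so Fatou's lemma completes the proof. □

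*Proof of Theorem 3.* **Properties of $\psi$.** The minimizer $w_\gamma$ is the $L_2$ projection of $-N/\gamma$ onto the feasible set, so it is continuous in $\gamma>0$. It equals $(c-N)/\gamma$ clipped to $[1-\lambda,a]$, for a suitable constant $c$. The envelope theorem gives $\psi'(\gamma)=\mathbb Ew_\gamma^2/2$. The probability that $w_\gamma$ lies strictly between its bounds is $O(\gamma)$, so
$$\kappa-\mathbb Ew_\gamma^2=\mathbb E(a-w_\gamma)(w_\gamma-1+\lambda)\to0\qquad(\gamma\downarrow0).$$
For any feasible $w$, completing the square gives
$$\mathbb E[wN+\gamma w^2/2]=\gamma/2+\mathbb E[(w-1)N+\gamma(w-1)^2/2]\ge\gamma/2-1/(2\gamma).$$

**Duality.** Take $g_j=\sqrt v\,\Gamma\mathbf 1\{X=j\}$. The limit of $\sqrt n\{\sup\overline W-\overline W(\pi)\}$ is
$$D(\pi)=v^{-1/2}\sum_j|Z_j|\,|\pi_j-\mathbf 1\{Z_j>0\}|.$$
For $r\ge0$, let $U(r)=\max_\pi\{\rho(v^{-1/2}\sum_j\pi_jG_j)-rD(\pi)\}$. Then $U(1)$ is the limit of $\sqrt n(\sup\widehat R-\sup\overline W)$. The minimax theorem gives
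$$U(r)=\min_{q\in Q}v^{-1/2}\sum_j\{(rZ_j+q\cdot G_j)_+-r(Z_j)_+\}.$$
The $j$th summand equals $\mathbf 1\{Z_j>0\}\,q\cdot G_j+e_j(q)$, where
$$e_j(q)=(-\operatorname{sgn}(Z_j)\,q\cdot G_j-r|Z_j|)_+,\qquad\mathbb Ee_j(q)=\varphi(0)\big(\sqrt{r^2+|q|^2}-r\big).$$
Let $\widehat p$ be the fraction of positive $Z_j$. We can write $v^{-1/2}\sum_j\mathbf 1\{Z_j>0\}G_j=\sqrt{\widehat p}\,\zeta$, with $\zeta$ standard Gaussian. Thus
$$U(r)=\min_{q\in Q}\Big\{\sqrt{\widehat p}\;q\cdot\zeta+\varphi(0)\sqrt v\big(\sqrt{r^2+|q|^2}-r\big)+\mathcal Z(q)\Big\},\tag{9}$$
where $\mathcal Z(q)=v^{-1/2}\sum_j\{e_j(q)-\mathbb Ee_j(q)\}$.

**The remainder.** Put $b=\sqrt{\kappa/S}$. The process $\mathcal Z$ vanishes at zero and has sub-Gaussian increments in the Euclidean metric. Dudley's integral gives $\mathbb E\sup_{|q|\le b}|\mathcal Z(q)|\le C\sqrt\kappa$.

At $r=0$, (1) and (9) now yield $U(0)=\varphi(0)\sqrt{v/S}+O_P(1)$. The limit of $\sqrt n\sup(\widehat R-R)$ differs from $U(0)$ by at most $k$. This proves part 3.

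For fixed $r>0$, the remainder is negligible. Integrating over $Z_j$ shows that, for $|q|\le b$ and integers $p\ge2$,
$$\mathbb Ee_j(q)^p\le\frac{\mathbb E|q\cdot G_j|^{p+1}}{r(p+1)}\le\frac{Cp!\,b^{p+1}}r.$$
For $\eta\in(0,1)$, take an $\eta b$-net of the ball with at most $(3/\eta)^S$ points, and put $\ell=\log(3/\eta)$. Bernstein's inequality on the net and Dudley's integral for the oscillation give
$$\mathbb E\sup_{|q|\le b}|\mathcal Z(q)|\le C\Big\{\sqrt{b^3S\ell/r}+bS\ell/\sqrt v+\eta\sqrt{\kappa\ell}\Big\}.$$
The first two terms vanish because $S\to\infty$ and $S/v\to0$. Letting $\eta\downarrow0$ shows that the supremum is $o_P(1)$.

**The optimal value.** Substitute $q=w/S$ in (9) and expand the square root, with error $O(\sqrt v/S^2)=o(1)$. Since $\widehat p\to1/2$,
$$\sqrt2\,U(r)=\min_{w\in SQ}\frac1S\sum_s\Big(w_s\zeta_s+\frac\gamma{2r}w_s^2\Big)+o_P(1).$$
Let $h(x)=\min_{1-\lambda\le w\le a}\{wx+\gamma w^2/(2r)\}$. By Lagrange duality, the minimum above equals $\sup_c\{c+S^{-1}\sum_sh(\zeta_s-c)\}$. Likewise, $\psi(\gamma/r)=\sup_c\{c+\mathbb Eh(N-c)\}$. The function $h$ is $a$-Lipschitz, and the empirical law of $\zeta$ converges to the normal law in Wasserstein distance. Therefore
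$$\sqrt2\,U(r)\to\psi(\gamma/r).\tag{10}$$

**The selected policy.** We have $U(r)\ge U(1)-(r-1)D(\widehat\pi)$ for every $r$. For $0<\delta<1$, this gives
$$\frac{U(1)-U(1+\delta)}\delta\le D(\widehat\pi)\le\frac{U(1-\delta)-U(1)}\delta.$$
Use (10) and let $\delta\downarrow0$ to obtain $\sqrt2\,D(\widehat\pi)\to\gamma\psi'(\gamma)$.

The limit of $\sqrt n\{R(\pi)-\sup\overline W\}$ is $-D(\pi)-k|\pi|/\sqrt v$. For every $\delta>0$,
$$\frac1v\sum_j|\pi_j-\mathbf 1\{Z_j>0\}|\le\frac1v\#\{j:|Z_j|\le\delta\}+\frac{D(\pi)}{\delta\sqrt v}.$$
Hence $|\pi|^2/v\to1/2$ whenever $D(\pi)=O_P(1)$. This applies to $\widehat\pi$, to the EWM rule, which has $D=0$, and to any maximizer of the exact reward, which has $D\le k$. It follows that the maximum of the limiting exact objective is $-k/\sqrt2+o_P(1)$, and that the limit of $\sqrt n\,\mathrm{Gap}$ is $D(\widehat\pi)+o_P(1)$. Together with (10) at $r=1$, this proves parts 1 and 2. □

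*Proof of Corollary 1.* The added stratum has score $-1$ and vanishing probability. As $n\to\infty$, its sampling and bootstrap fluctuations are $o_P(n^{-1/2})$. It therefore shifts each scaled criterion by $-\varphi(0)\sqrt v$ at every launching policy, and leaves the limiting Gaussian array unchanged.

The best empirical welfare among launching policies, multiplied by $\sqrt{2n}$, has limit
$$\sqrt{2/v}\,\sum_j\{(Z_j)_+-\varphi(0)\}.$$
As $v\to\infty$, this converges in law to $N(0,s_0^2)$. By Theorem 3, the exact and frozen rewards shift it by $-k$ and $\psi(\gamma)$, respectively. Treating nobody has value zero under all three criteria. Slutsky's lemma gives the stated probabilities. □
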